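\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\title{A One-Inequality Analysis of Priority Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that Szegedy's tight variance bound for priority sampling follows by taking the expectation of one deterministic inequality. The only probabilistic input is that the estimates are unbiased and uncorrelated. This simplifies the proof of Daliri, Freire, Musco, Santos, and Zhang, which needs the same input and three further claims. An appendix extends the method to Szegedy's stronger instance optimality theorem, which their proof does not recover.
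\end{abstract}

\section{Background}

Consider $n$ items with non-negative weights $w_1,\ldots,w_n$ and total weight $W$. We may store only $k$ of them, and will later be asked for the weight of some subset $\mathcal I\subseteq\{1,\ldots,n\}$. The usual solution is to draw a random sample that favors heavy items, give each sampled item an adjusted weight $\hat w_i$, and set $\hat w_i=0$ for the others. The answer to the query is then $\sum_{i\in\mathcal I}\hat w_i$. Since the query is unknown at sampling time, unbiased schemes are compared by their \emph{total variance} $\sum_{i}\Var[\hat w_i]$.

Items of weight zero can be discarded, and if at most $k$ items remain we can store them all and make no error. The bound we are after is vacuous for $k=1$. So we assume throughout that the weights are positive and that $2\le k<n$. We write $x_+=\max(x,0)$.

\subsection{Threshold Sampling}

Draw $u_1,\ldots,u_n$ independently and uniformly from $(0,1)$, and call $r_i=u_i/w_i$ the \emph{rank} of item $i$. Ties between ranks have probability zero and are ignored. \emph{Threshold sampling} \cite{DLT05} fixes a number $\tau>0$ and keeps the items of rank less than $\tau$. Item $i$ is kept with probability $\min(1,w_i\tau)$, and in that case its adjusted weight is
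\[
\frac{w_i}{\min(1,w_i\tau)}=\max\left(w_i,\frac1\tau\right).
\]
This estimate has mean $w_i$ and variance $w_i(1/\tau-w_i)_+$. The choice $\tau=k/W$ therefore gives total variance at most $W^2/k$, using at most $k$ samples on average.

\subsection{Priority Sampling}

\emph{Priority sampling} \cite{DLT07}, known to statisticians as sequential Poisson sampling \cite{Ohl98}, makes the sample size exactly $k$. From now on, $\cS$ is the set of the $k$ items of smallest rank, $\tau$ is the $(k+1)^{\text{st}}$ smallest rank, and
\begin{equation}\label{eq:def}
\hat w_i=\begin{cases}\dfrac{w_i}{\min(1,w_i\tau)}=\max\left(w_i,\dfrac1\tau\right) & i\in\cS,\\[2ex] 0 & i\notin\cS.\end{cases}
\end{equation}
The random threshold makes the estimates dependent. Nevertheless, Duffield, Lund, and Thorup showed that they remain unbiased and uncorrelated. The short proof is given in Appendix~\ref{app:fact}.

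\begin{fact}[\cite{DLT07}]\label{fact:moments}
The estimates in \eqref{eq:def} satisfy $\E[\hat w_i]=w_i$ for every $i$, and $\E[\hat w_i\hat w_j]=w_iw_j$ whenever $i\ne j$.
\end{fact}

Alon, Duffield, Lund, and Thorup \cite{ADLT05} bounded the total variance by $O(W^2/k)$ and conjectured the sharp form, which Szegedy then proved.

\begin{theorem}[\cite{Sze06}, Thm.~4]\label{thm:main}
For the estimates in \eqref{eq:def} and their sum $\hat W=\sum_{i=1}^n\hat w_i$,
\[
\Var[\hat W]=\sum_{i=1}^n\Var[\hat w_i]\le\frac{W^2}{k-1}.
\]
\end{theorem}

Szegedy's argument analyzes an integral formula for the variance. The simplest earlier proof that we know, and the one closest to ours, is due to Daliri, Freire, Musco, Santos, and Zhang \cite{DFMSZ23}. From them we take the idea of using $1/\tau$ as a lower bound on every sampled estimate. We apply it directly to $\hat w_i(\hat w_i-w_i)$, the unbiased estimator of $\Var[\hat w_i]$ from \cite{DLT07}.

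\section{Main Analysis}\label{sec:main}

The proof rests on one observation: \emph{the error in a sampled estimate is at most any sampled estimate.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $i,j\in\cS$, definition \eqref{eq:def} gives $\hat w_i-w_i\le 1/\tau\le\hat w_j$. Multiply by $\hat w_i$ and sum over the $k-1$ sampled items $j\neq i$:
\begin{equation}\label{eq:key}
(k-1)\,\hat w_i(\hat w_i-w_i)\le\sum_{j\ne i}\hat w_i\hat w_j .
\end{equation}
This also holds when $i\notin\cS$, as both sides are then zero. Taking expectations and using Fact~\ref{fact:moments},
\[
(k-1)\Var[\hat w_i]=(k-1)\left(\E[\hat w_i^2]-w_i^2\right)\le\sum_{j\ne i}w_iw_j\le w_iW .
\]
Summing over $i$ gives the bound. The variances add up to $\Var[\hat W]$ because the estimates are uncorrelated.
\end{proof}

\section{Discussion and Pedagogical Perspective}

It is worth spelling out what has been removed. After Fact~\ref{fact:moments}, the proof in \cite{DFMSZ23} works with $\tau_i$, the $k^{\text{th}}$ smallest rank among the items other than $i$, and takes three steps:
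\begin{enumerate}
\item it computes the second moment of $\hat w_i$ conditional on $\tau_i$, to get $\Var[\hat w_i]\le w_i\E[1/\tau_i]$;
\item it proves that $\E[1/\tau]\le W/k$;
\item it applies that bound to a second sampling problem, with $n-1$ items and $k-1$ samples, to control $\E[1/\tau_i]$.
\end{enumerate}
None of these steps occurs in Section~\ref{sec:main}, and none has been moved into Fact~\ref{fact:moments}, which is exactly the fact used in \cite{DFMSZ23}. The saving comes from the identity $\E[\hat w_i\hat w_j]=w_iw_j$. The earlier proof needs it only to add up variances, whereas here it also bounds them. We never have to estimate the expectation of any function of a threshold, and the denominator $k-1$ simply counts the other items in the sample.

Because \eqref{eq:key} uses so little about the ranks, the proof also covers other schemes. Suppose the ranks are independent and positive, with continuous distribution functions satisfying
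\[
\frac{w_is}{1+w_is}\le F_i(s)\le w_is\qquad\text{for all } s>0,
\]
and give each sampled item the estimate $\hat w_i=w_i/F_i(\tau)$, as in \cite{CK08}. Appendix~\ref{app:fact} applies with these $F_i$. The two bounds on $F_i$ say that $1/\tau\le\hat w_i\le w_i+1/\tau$ on $\cS$, so Section~\ref{sec:main} applies as well. For example, $F_i(s)=1-e^{-w_is}$ gives the known bound $W^2/(k-1)$ for successive weighted sampling without replacement \cite{Coh15}.

For teaching, the case of equal weights is of separate interest, since it underlies the $k$-minimum values sketch for counting distinct elements. The following standard formulas (see \cite{BHRSG07,DFMSZ23}) come from the same count of sampled pairs.

\begin{corollary}\label{cor:unif}
If $\tau$ is the $(k+1)^{\text{st}}$ smallest of $n$ independent uniform draws from $(0,1)$, then
\[
\E\left[\frac1\tau\right]=\frac nk\qquad\text{and}\qquad\Var\left[\frac1\tau\right]=\frac{n(n-k)}{k^2(k-1)}.
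\]
\end{corollary}

\begin{proof}
Take all weights equal to $1$. Every sampled estimate is $1/\tau$, so $\hat W=k/\tau$ and $\sum_{i}\sum_{j\ne i}\hat w_i\hat w_j=k(k-1)/\tau^2$. By Fact~\ref{fact:moments}, these have means $n$ and $n(n-1)$. Thus $\E[1/\tau]=\frac nk$ and $\E[1/\tau^2]=\frac{n(n-1)}{k(k-1)}$, which gives the variance.
\end{proof}

In this example $\Var[\hat W]=(1-\frac kn)\frac{W^2}{k-1}$. Letting $n$ grow shows that the constant in Theorem~\ref{thm:main} is best possible for every $k$.

\appendix

\section{Proof of Fact~\ref{fact:moments}}\label{app:fact}

We use the conditioning argument of \cite{DLT07}, in a product form that treats both identities at once (see also \cite{Tin22}).

\begin{proof}
Let $F_i(s)=\Pr[r_i<s]=\min(1,w_is)$, and let $A$ be a set of one or two items. Condition on the ranks outside $A$, and let $\sigma$ be the $(k+1-|A|)^{\text{th}}$ smallest of them.

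If every rank in $A$ is below $\sigma$, then exactly $k$ ranks are below $\sigma$, so $\tau=\sigma$ and $A\subseteq\cS$. Conversely, if $A\subseteq\cS$, then $\tau$ is a rank outside $A$ with exactly $k-|A|$ outside ranks below it, so $\tau=\sigma$ and every rank in $A$ is below $\sigma$. Hence
\[
\prod_{i\in A}\hat w_i=\prod_{i\in A}\frac{w_i\,\ind[r_i<\sigma]}{F_i(\sigma)}.
\]
Under the conditioning $\sigma$ is constant, so the factors on the right are independent and have means $w_i$. It follows that $\E\left[\prod_{i\in A}\hat w_i\right]=\prod_{i\in A}w_i$.
\end{proof}

\section{Recovering Szegedy's Instance Optimality Result}\label{app:opt}

The proof of Theorem~\ref{thm:main} is complete and does not depend on this appendix. Szegedy also proved a stronger statement, conjectured by Duffield, Lund, and Thorup: for \emph{every} list of weights, priority sampling with $k$ samples is at least as good as threshold sampling with $k-1$ expected samples.

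\begin{theorem}[\cite{Sze06}, Thm.~2]\label{thm:opt}
Let $t>0$ satisfy $\sum_{i=1}^n\min(1,w_i/t)=k-1$. Then
\[
\Var[\hat W]\le\sum_{i=1}^n w_i(t-w_i)_+ .
\]
\end{theorem}

Daliri et al.\ \cite[App.~B]{DFMSZ23} note that their approach does not recover this result. We obtain it by comparing squares with cross terms more carefully than in \eqref{eq:key}.

It is convenient to use the \emph{priorities} $q_i=1/r_i$. Each $q_i$ exceeds $w_i$ and has density $w_i/q^2$ on $(w_i,\infty)$. Let $z=1/\tau$, the $(k+1)^{\text{st}}$ largest priority. We need two claims. In both proofs we fix an item $i$, write $\E_i$ for expectation over $q_i$ with the other priorities held fixed, and let $a$ be the $k^{\text{th}}$ largest of those other priorities. Item $i$ is sampled exactly when $q_i>a$, and then $z=a$. Consequently,
\begin{equation}\label{eq:cond}
\hat w_i=\max(w_i,a)\,\ind[q_i>a]\qquad\text{and}\qquad\E_i[\hat w_i]=w_i .
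\end{equation}

\begin{claim}\label{clm:discard}
$\Var[\hat W]=\E\left[\sum_{i\notin\cS}q_i^2\right]$.
\end{claim}

\begin{proof}
By \eqref{eq:cond}, $\E_i[\hat w_i^2]=w_i\max(w_i,a)$. Therefore
\[
\E_i[\hat w_i^2]-w_i^2=\int_{w_i}^{\max(w_i,a)}q^2\cdot\frac{w_i}{q^2}\,dq=\E_i\big[q_i^2\,\ind[i\notin\cS]\big].
\]
Average over the other priorities, sum over $i$, and use Fact~\ref{fact:moments}.
\end{proof}

\begin{claim}\label{clm:error}
For every constant $c>0$, $\ \E\big[(c-z)_+(W-\hat W+c)\big]\le c^2$.
\end{claim}

\begin{proof}
Put $f(x)=(c-x)_+$. Let $b$ be the $(k+1)^{\text{st}}$ largest priority other than $q_i$, with $b=0$ if $n=k+1$. Then $z$ is the median of $b,q_i,a$. Let $m$ be the median of $b,w_i,a$. Since $q_i>w_i$, we have $z\ge m$, and so $f(z)\le f(m)$. Moreover, up to ties, $z=q_i$ exactly when $q_i$ lies in $(m,a)$, a possibly empty subinterval of $(w_i,\infty)$. Since $z=a$ whenever $\hat w_i\neq0$, \eqref{eq:cond} gives $\E_i[f(z)\hat w_i]=f(a)w_i$. Thus
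\[
\E_i\big[f(z)(w_i-\hat w_i)\big]\le w_i\big(f(m)-f(a)\big)=\int_m^a q^2\,\ind[q<c]\,\frac{w_i}{q^2}\,dq=\E_i\big[z^2\,\ind[z<c]\,\ind[z=q_i]\big].
\]
Exactly one item has $q_i=z$, so averaging and summing over $i$ gives $\E[f(z)(W-\hat W)]\le\E\big[z^2\,\ind[z<c]\big]$. Now add $\E[cf(z)]$ to both sides, and note that $z^2+c(c-z)\le c^2$ for $0\le z<c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Suppose first that every weight is less than $t$, so that $W=(k-1)t$. For distinct $i,j\in\cS$ we have
\begin{equation}\label{eq:pair}
\big((\hat w_i-\hat w_j)_+\big)^2\le(w_i-z)_+\,(t-\hat w_j).
\end{equation}
Indeed, if $w_i\le z$, then $\hat w_i=z\le\hat w_j$ and both sides vanish. If $w_i>z$, then $\hat w_i=w_i$ and $\hat w_j$ both lie in $[z,t]$, so $(\hat w_i-\hat w_j)_+$ is at most each factor on the right.

Every item with $w_i>z$ is sampled and satisfies $\sum_{j\in\cS\setminus\{i\}}(t-\hat w_j)=W-\hat W+w_i$. Summing \eqref{eq:pair} over ordered pairs therefore gives
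\[
(k-1)\sum_{i=1}^n\hat w_i^2-\sum_{i=1}^n\sum_{j\ne i}\hat w_i\hat w_j=\sum_{\substack{i,j\in\cS\\ i<j}}(\hat w_i-\hat w_j)^2\le\sum_{i=1}^n(w_i-z)_+(W-\hat W+w_i).
\]
Take expectations, using Fact~\ref{fact:moments} on the left and Claim~\ref{clm:error} with $c=w_i$ on the right:
\[
(k-1)\sum_{i=1}^n\E[\hat w_i^2]\le\sum_{i=1}^n\sum_{j\ne i}w_iw_j+\sum_{i=1}^nw_i^2=W^2=(k-1)\,tW .
\]
Hence $\Var[\hat W]\le tW-\sum_iw_i^2=\sum_iw_i(t-w_i)$, as required.

In general, let $L=\{i:w_i<t\}$ and $h=n-|L|$. The definition of $t$ says that $\sum_{i\in L}w_i/t=k-h-1$. In particular $h\le k-1<n$, so $L$ is non-empty, this sum is positive, and $2\le k-h<|L|$. Run priority sampling on $L$ alone, with $k-h$ samples and the same priorities. By the case just proved, its variance is at most $\sum_{i\in L}w_i(t-w_i)$. This run leaves $n-k$ items of $L$ unsampled, while the original run leaves unsampled the $n-k$ items of smallest priority overall. By Claim~\ref{clm:discard}, applied to both runs, the variance of the original run is no larger.
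\end{proof}

\begin{thebibliography}{99}

\bibitem{ADLT05}
N.~Alon, N.~Duffield, C.~Lund, and M.~Thorup.
Estimating arbitrary subset sums with few probes.
In \emph{Proc.\ 24th Symposium on Principles of Database Systems (PODS)}, pages 317--325, 2005.

\bibitem{BHRSG07}
K.~Beyer, P.~J. Haas, B.~Reinwald, Y.~Sismanis, and R.~Gemulla.
On synopses for distinct-value estimation under multiset operations.
In \emph{Proc.\ ACM SIGMOD}, pages 199--210, 2007.

\bibitem{Coh15}
E.~Cohen.
Stream sampling for frequency cap statistics.
In \emph{Proc.\ 21st ACM SIGKDD (KDD)}, pages 159--168, 2015.

\bibitem{CK08}
E.~Cohen and H.~Kaplan.
Sketch-based estimation of subpopulation-weight.
arXiv:0802.3448, 2008.

\bibitem{DFMSZ23}
M.~Daliri, J.~Freire, C.~Musco, A.~Santos, and H.~Zhang.
Simple analysis of priority sampling.
arXiv:2308.05907, 2023.

\bibitem{DLT05}
N.~Duffield, C.~Lund, and M.~Thorup.
Learn more, sample less: control of volume and variance in network measurement.
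\emph{IEEE Transactions on Information Theory}, 51(5):1756--1775, 2005.

\bibitem{DLT07}
N.~Duffield, C.~Lund, and M.~Thorup.
Priority sampling for estimation of arbitrary subset sums.
\emph{Journal of the ACM}, 54(6), 2007.

\bibitem{Ohl98}
E.~Ohlsson.
Sequential Poisson sampling.
\emph{Journal of Official Statistics}, 14(2):149--162, 1998.

\bibitem{Sze06}
M.~Szegedy.
The DLT priority sampling is essentially optimal.
In \emph{Proc.\ 38th ACM Symposium on Theory of Computing (STOC)}, pages 150--158, 2006.

\bibitem{Tin22}
D.~Ting.
Adaptive threshold sampling.
In \emph{Proc.\ ACM SIGMOD}, 2022. arXiv:1708.04970.

\end{thebibliography}

\end{document}
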